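\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Av}{\operatorname{Av}}

\begin{document}
\title{Preconditioned Langevin Dynamics and a\\ Dimension-Free Krylov--Safonov Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Inference from Langevin Monte Carlo (LMC) requires the chain to forget its starting point. When the preconditioner varies in space and no smoothness is assumed, a rate that is uniform in the step size amounts to a Krylov--Safonov estimate, and the classical constants in that estimate depend on the dimension $p$. We prove a Krylov--Safonov theorem whose constants depend only on ellipticity and on the Hilbert--Schmidt oscillation of the coefficients, which may be arbitrarily large. For a smooth, strongly convex potential and any measurable, uniformly elliptic preconditioner of oscillation $\beta$, we show that LMC relaxes in total variation on the time scale $\exp(\exp(C(1+\beta^2p)))$, for all small step sizes and with no other dependence on $p$. Both exponentials are necessary: we construct smooth preconditioners close to the identity that need time $\exp(\exp(c\beta^2p))$ on the standard Gaussian potential.
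\end{abstract}

\section{Introduction}
Langevin algorithms are a standard way to draw approximate samples from a law $\Pi$ on $\R^p$ with density proportional to $e^{-g}$. Their theory is most complete when
\begin{equation}\label{convex}
mI\le\nabla^2g(x)\le MI\quad\text{for all }x\in\R^p,
\end{equation}
with $m>0$. The algorithm with step size $\gamma$ then forgets its starting point in about $\gamma^{-1}\log p$ iterations \cite{Dal,DM}.

Practitioners often multiply the gradient and the noise by a matrix that depends on the current position. The resulting recursion is
\begin{equation}\label{alg}
x_{k+1}=x_k-\gamma H(x_k)\nabla g(x_k)+\sqrt{2\gamma}\,H(x_k)^{1/2}\xi_{k+1},
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors. It uses no derivative of $H$, which is a common simplification \cite{LCCC}, and its stationary law $\pi_\gamma$ generally differs from $\Pi$. Bhattacharya and Jiang \cite{BJ} proved geometric ergodicity and a central limit theorem for \eqref{alg}. They do not require $H$ to be continuous, only to have small oscillation. When the oscillation is positive, however, their step size must stay away from zero. They ask for a theory covering general preconditioners.

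We determine what a bound on the oscillation alone guarantees about convergence, uniformly in $\gamma$. As $\gamma\to0$ the generator of \eqref{alg} becomes a nondivergence operator with measurable coefficients. That two starting points lead to overlapping laws is then the content of the Krylov--Safonov theorem \cite{KS}. The classical proof compares volumes, so its constants deteriorate with $p$. The sampling problem calls for a different proof.

The paper makes three contributions. First, we prove a Krylov--Safonov theorem in which the dimension does not appear and the oscillation need not be small. Second, by the same argument, we obtain a convergence rate for \eqref{alg} that involves the oscillation $\beta$ and the dimension only through $\beta^2p$. Third, we show that the doubly exponential form of these bounds is correct. To our knowledge, all three are new.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Hilbert--Schmidt norms, and $A:A'=\operatorname{tr}(AA')$. For probability measures, $\KL$ denotes relative entropy and
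\[
\|\mu-\nu\|_{TV}=\sup_S|\mu(S)-\nu(S)|,\qquad W_2^2(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\E|X-Y|^2 .
\]

Section~\ref{main} states the results and Section~\ref{examples} gives examples. The upper bounds are proved in Appendix~\ref{upper} and the lower bounds in Appendix~\ref{lower}.

\section{Main Results}\label{main}
Section~\ref{inference} treats the algorithm, and Section~\ref{ks} the underlying regularity theorem.

Quantitative results for position-dependent Langevin schemes, such as \cite{PP,FNHP}, use regularity of the coefficients. For rough coefficients, perturbation and coupling arguments apply when the oscillation is small, at least locally \cite{Cor,PW}; see also \cite{KimLee}. Without smallness, H\"older exponents can be arbitrarily small \cite{Saf}, and the estimates of \cite{KS,Moo} and their discrete versions \cite{Law,KT} depend on the dimension. Bass and Gordina \cite{BG} showed that the usual Harnack inequality fails in infinite dimensions, even for the Laplacian. For divergence-form equations in fixed dimension, Guerra \cite{Gue} recently determined how the H\"older exponent depends on ellipticity.

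Our proofs use several known ideas. Mooney \cite{Moo} replaced the covering argument of \cite{KS} by a global one, and also built examples by iteration over scales. Telescoping the Wasserstein distance to bound entropy comes from Durmus, Majewski and Miasojedow \cite{DMM}. Steering one process toward another at a Girsanov cost comes from \cite{ATW}. The new ingredients of the upper bound are a dimension-free substitute for the Aleksandrov estimate (Lemma~\ref{entropy}) and a parabolic distance measured along the stationary Langevin path (Proposition~\ref{growth}).

\subsection{Inference with a Spatially Varying Preconditioner}\label{inference}
\begin{assumption}\label{a1}
The function $g$ is $C^2$ and satisfies \eqref{convex}. Its minimizer is $x^*$, and $g(x^*)=0$.
\end{assumption}
\begin{assumption}\label{a2}
The map $H$ is Borel and takes values in the symmetric matrices. For constants $0<m_H\le1\le M_H$ and $\beta\ge0$, we have $m_HI\le H(x)\le M_HI$ and $\|H(x)-I\|_2\le\beta$ for all $x$.
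\end{assumption}
\begin{remark}
A linear change of variables makes $H(x^*)=I$. Thus $\beta$ is, up to constants, the oscillation parameter of \cite{BJ}. We do not require it to be small.
\end{remark}

\begin{theorem}\label{thm1}
There are $C,\gamma_0>0$, depending only on $m,M,m_H,M_H$, with the following property. Under Assumptions~\ref{a1} and~\ref{a2}, for every $0<\gamma\le\gamma_0/p$ the kernel $P$ of \eqref{alg} has a unique stationary law $\pi_\gamma$, and for all $x$ and $k$,
\[
\|P^k(x,\cdot)-\pi_\gamma\|_{TV}\le2\exp\Big\{-\delta\big[k\gamma-C\log(2+p+|x-x^*|^2)\big]\Big\},
\qquad \delta=\exp\big(-e^{C(1+\beta^2p)}\big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{upper}.\end{proof}

\begin{coro}\label{clt}
In the setting of Theorem~\ref{thm1}, let $f$ be Borel with $|f|\le1$. Then $k^{-1/2}\sum_{i<k}(f(x_i)-\pi_\gamma f)$ converges in law to $N(0,\sigma^2)$, where $\gamma\sigma^2\le C(\delta^{-1}+\log(2+p))$.
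\end{coro}
\begin{proof}
The drift condition \eqref{drift} and \cite[Theorem 17.0.1]{MT} give the limit, with $\sigma^2$ the sum of the stationary autocovariances. Hence $\sigma^2\le C\int\sum_{k\ge0}\|P^k(x,\cdot)-\pi_\gamma\|_{TV}\,\pi_\gamma(dx)$. Each summand is at most one, so by Theorem~\ref{thm1} the sum is at most $C\gamma^{-1}(\delta^{-1}+\log(2+p+|x-x^*|^2))$. Now use Jensen's inequality and $\pi_\gamma(g)\le Cp$, which follows from \eqref{drift}.
\end{proof}

\begin{theorem}\label{thm2}
There are absolute constants $c,C>0$ with the following property. Let $p\ge2$, $0<\beta\le1/2$ and $\beta^2p\ge C\log p$. Put $g(x)=|x|^2/2$ and $\tau=\exp(e^{c\beta^2p})$. Then there are a smooth $H$ with $\|H-I\|_2\le\beta$, disjoint compact sets $K_1,K_2$, and points $z_i\in K_i$ with $|z_i|\le1$, such that for all sufficiently small $\gamma$ and $i=1,2$,
\[
\PP\big(x_k\in K_i\text{ for all }k\le\tau/\gamma\ \big|\ x_0=z_i\big)\ge1-1/\tau .
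\]
\end{theorem}
\begin{proof}See Appendix~\ref{lower}.\end{proof}

\begin{remark}
Fix $m\le1\le M$, $m_H\le1/2$ and $M_H\ge3/2$. Let $k_{\rm mix}$ be the first $k$ such that $\|P^k(x,\cdot)-\pi_\gamma\|_{TV}\le1/4$ whenever $|x-x^*|\le1$. For $\beta$ and $p$ as in Theorem~\ref{thm2}, the two theorems give
\[
\log\log\ \sup_{g,\,H,\,\gamma\le\gamma_0/p}\gamma\,k_{\rm mix}\ \asymp\ \beta^2p .
\]
\end{remark}

\subsection{A Krylov--Safonov Estimate without the Dimension}\label{ks}
Let $a(t,x)$ be a symmetric matrix field, and let $\mu_t^x$ be the law at time $t$ of the solution of
\[
dY_t=\sqrt2\,a(t,Y_t)^{1/2}\,dw_t,\qquad Y_0=x .
\]
We take $a$ Lipschitz so that the solution is unique. The Lipschitz constant enters no estimate.

\begin{theorem}\label{thm3}
\emph{(i)} Suppose $m_HI\le a\le M_HI$ and $\|a-I\|_F\le B$ everywhere, with $B\ge1$. There is $C=C(m_H,M_H)$ such that, with $\delta=\exp(-e^{CB^2})$, in every dimension and for all $x\ne y$ and $t\ge|x-y|^2$,
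\[
\|\mu_t^x-\mu_t^y\|_{TV}\le\min\Big\{1-\delta,\ 2\big(|x-y|^2/t\big)^{\delta}\Big\}.
\]
\emph{(ii)} For every large $B$ there are a dimension $p$, a smooth periodic field $a(x)$ with $\frac12I\le a\le\frac32I$ and $\|a-I\|_F\le B$, and points $x\ne y$, such that at $t=|x-y|^2$,
\[
\|\mu_t^x-\mu_t^y\|_{TV}\ge1-\exp(-e^{cB^2}).
\]
Here $c>0$ is absolute.
\end{theorem}
\begin{proof}Part (i) is proved in Appendix~\ref{upper} and part (ii) in Appendix~\ref{lower}.\end{proof}

\begin{remark}
By It\^o's formula, every bounded classical solution of $\partial_tu+a:\nabla^2u=0$ on $[0,t]\times\R^p$ satisfies
\[
|u(0,x)-u(0,y)|\le2\,(|x-y|^2/t)^\delta\,\operatorname{osc}u .
\]
This is the Krylov--Safonov H\"older estimate, with exponent and constant independent of $p$.
\end{remark}

\section{Examples}\label{examples}
\subsection{Coordinatewise step sizes}
Let $H(x)$ be diagonal with entries $1+\beta h_i(x)$, where $\beta\le1/2$ and the $h_i:\R^p\to[-1,1]$ are arbitrary Borel functions. They could, for instance, threshold the partial derivatives of $g$. Suppose $\beta\le B/\sqrt p$ for a fixed $B$, however large. Then Theorem~\ref{thm1} gives $k_{\rm mix}=O(\gamma^{-1}\log(2+p))$, the same order as for a constant preconditioner.

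\subsection{Modifications of bounded rank}
Suppose $a(t,x)-I$ has rank at most $d$ at every point, in directions that vary with the point. Then $\|a-I\|_F\le M_H\sqrt d$. Theorem~\ref{thm3} gives a H\"older estimate that depends on $d$ and the ellipticity alone, although the coefficients may depend on all $p$ variables.

\subsection{Concluding remarks}
\begin{enumerate}
\item At fixed ellipticity, the quantity that controls the Krylov--Safonov constant is the Hilbert--Schmidt oscillation. The dependence on its square is doubly exponential.
\item Theorem~\ref{thm1} concerns convergence to $\pi_\gamma$. It does not assert that $\pi_\gamma$ is close to $\Pi$ in total variation.
\item The preconditioner in Theorem~\ref{thm2} oscillates very rapidly, and $\gamma$ must be small enough to resolve it. The theorem limits what can be deduced from an oscillation bound uniformly in $\gamma$.
\item Theorem~\ref{thm3}(ii) shows that the overlap constant is optimal, up to the constant multiplying $B^2$. We do not claim the same for the H\"older exponent, and we have not tracked the dependence on $m,M,m_H,M_H$.
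\end{enumerate}

\appendix
\section{Analysis of the Chain Uniformly in the Step Size}\label{upper}
We treat the time-dependent kernels
\begin{equation}\label{kernels}
P_k(x,\cdot)=N\big(x-\gamma A_k(x)\nabla g(x),\,2\gamma H_k(x)\big),\qquad P_{j,k}=P_j\cdots P_{k-1}.
\end{equation}
Here $A_k$ and $H_k$ are Borel and symmetric, with spectra in $[m_H,M_H]$, and for some $B\ge1$,
\[
\|A_k-I\|_2\le B/\sqrt p,\qquad\|H_k-I\|_F\le B .
\]
Assumption~\ref{a1} holds and $\gamma\le\gamma_0/p$. The constants $c$, $C$ and $\gamma_0\le1/2$ depend only on $m,M,m_H,M_H$.

Time is counted in steps. Let $Z$ be the stationary solution of
\begin{equation}\label{ref}
dZ_s=-\gamma\nabla g(Z_s)\,ds+\sqrt{2\gamma}\,dw_s,\qquad Z_0\sim\Pi,
\end{equation}
and let $(\F_s)$ be the filtration of $Z_0$ and $w$. We use the following standard facts.

\begin{itemize}
\item[(F1)] The process $Z$ is reversible, $\operatorname{Var}_\Pi f\le m^{-1}\Pi(|\nabla f|^2)$, and $W_2^2(\nu,\Pi)\le2m^{-1}\KL(\nu\|\Pi)$ \cite{BGL}. Integration by parts gives $\Pi(|\nabla g|^2)\le Mp$, so $\E|Z_s-Z_0|^2\le C\gamma p$ for $s\le1$.
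\item[(F2)] If \eqref{ref} is started from a law $\mu_0$ with finite second moment, its law $\mu_s$ satisfies
\[
W_2^2(\mu_s,\Pi)+2\gamma s\,\KL(\mu_s\|\Pi)\le W_2^2(\mu_0,\Pi).
\]
This is the integrated evolution variational inequality \cite[Chapter 11]{AGS}.
\item[(F3)] Call a Wiener functional $\Phi$ \emph{$K$-Lipschitz} if $|\Phi(w+h)-\Phi(w)|\le K\|\dot h\|_{L^2}$ for all Cameron--Martin paths $h$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\psi(\Phi)\le K^2\E\psi'(\Phi)^2$ for Lipschitz $\psi\in C^1$ \cite[Chapter 5]{Bog}. By convexity of $g$, shifting the starting point of \eqref{ref} by $z$ and the noise by $h$ moves $Z_s$ by at most $|z|+\sqrt{2\gamma s}\,\|\dot h\|_{L^2}$.
\item[(F4)] For adapted $\alpha$, the law of $w+\int\alpha$ has entropy at most $\frac12\E\int|\alpha|^2$ relative to Wiener measure \cite{Leh}. For bounded $f$ and any laws $\zeta,\nu$, we have $\zeta(f)\le\log\nu(e^f)+\KL(\zeta\|\nu)$.
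\end{itemize}

\subsection{Warm laws and companions}
\begin{lemma}\label{energy}
For a suitable constant $C_1$, the functional $\cE(\mu)=W_2^2(\mu,\Pi)/B^2+C_1\mu(g)/p$ satisfies
\[
\cE(\mu P_k)\le(1-c\gamma)\cE(\mu)+C\gamma .
\]
If $\nu\le2\mu$ is a probability measure, then $\cE(\nu)\le4\cE(\mu)+C$.
\end{lemma}
\begin{proof}
Taylor's formula and $|\nabla g|^2\ge2mg$ give, for small $\gamma_0$,
\begin{equation}\label{drift}
P_kg\le g-\gamma m_H|\nabla g|^2+\tfrac M2\big(\gamma^2M_H^2|\nabla g|^2+2\gamma M_Hp\big)\le(1-c\gamma)g+C\gamma p .
\end{equation}
Couple $X_0\sim\mu$ optimally with $Z_0$. For $s\le1$ put $X_s=X_0-s\gamma A_k\nabla g(X_0)+\sqrt{2\gamma}H_k^{1/2}w_s$, with both matrices evaluated at $X_0$. Since $\|H_k^{1/2}-I\|_F\le B$, It\^o's formula yields
\[
\gamma^{-1}\tfrac d{ds}\E|X_s-Z_s|^2\le-m\E|X_s-Z_s|^2+m^{-1}\E|\nabla g(X_s)-A_k\nabla g(X_0)|^2+2B^2 .
\]
The middle term is at most $C+CB^2\mu(g)/p$, because $|\nabla g|^2\le2Mg$ and $\gamma p\le1$. Thus
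\[
W_2^2(\mu P_k,\Pi)\le e^{-m\gamma}W_2^2(\mu,\Pi)+C\gamma B^2(1+\mu(g)/p).
\]
Combining this with \eqref{drift} proves the first claim for large $C_1$.

For the second, reweight an optimal coupling of $\mu$ and $\Pi$ by $d\nu/d\mu$. This couples $\nu$ to some $\Pi'\le2\Pi$ at cost at most $2W_2^2(\mu,\Pi)$. By (F1), $W_2^2(\Pi',\Pi)\le2m^{-1}\log2$. The triangle inequality and $\nu(g)\le2\mu(g)$ finish the proof.
\end{proof}

Fix any constant $E_0$ large enough that
\begin{equation}\label{warm}
\cE(\mu P_{j,j+k})\le e^{-c\gamma k}\cE(\mu)+E_0/2 .
\end{equation}
We call $\mu$ \emph{warm} if $\cE(\mu)\le E_0$.

Let $\theta=m_H/2$. A \emph{companion} is a process that starts at an integer stopping time $\sigma$, from an $\F_\sigma$-measurable point, and solves
\[
dX_s=-\gamma\nabla g(X_s)\,ds-\kappa_s(X_s-Z_s)\,ds+\sqrt{2\gamma}\,\Sigma_s\,dw_s .
\]
The \emph{gain} $\kappa_s\ge0$ is deterministic and bounded, and
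\[
\Sigma_s=\Big(\frac{H_k(X_k)-\theta I}{1-\theta}\Big)^{1/2}\ \text{ on }[k,k+1-\theta),\qquad
\Sigma_s=I\ \text{ on }[k+1-\theta,k+1).
\]
Then $\int_k^{k+1}\Sigma_s^2\,ds=H_k(X_k)$, $\Sigma_s^2\ge\theta I$ and $\|\Sigma_s-I\|_F\le2B$. By It\^o's formula and convexity, $\epsilon(s)=\gamma^{-1}\E[|X_s-Z_s|^2\mid\F_\sigma]$ satisfies
\begin{equation}\label{track}
\epsilon'(s)\le-2\kappa_s\epsilon(s)+8B^2\qquad\text{for a.e. }s\ge\sigma .
\end{equation}

\begin{lemma}\label{cost}
Let $v_k$ be bounded Borel functions with $e^{v_k}=P_ke^{v_{k+1}}$. Let $t_0\le t_1\le t_0+h$ be integers with $h\ge1$, and let $R\ge B$. Let $\cL\in\F_\sigma$ be an event on which $t_0\le\sigma\le t_1$ and $|X_\sigma-Z_\sigma|^2\le R^2h\gamma$. If $\kappa\le K/h$, then
\[
\E[v_{t_1}(X_{t_1})-v_\sigma(X_\sigma);\cL]\le C(K^2+h^2\gamma^2)R^2\,\PP(\cL)+CB^2h\gamma .
\]
\end{lemma}
\begin{proof}
Write $\Delta=X-Z$ and $A=A_k(X_k)$. Then
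\[
X_{k+1}=X_k-\gamma A\nabla g(X_k)+\sqrt{2\gamma}\int_k^{k+1}\Sigma_s\,(dw_s+\alpha_sds),
\]
where $\sqrt{2\gamma}\,\Sigma_s\alpha_s=-\kappa_s\Delta_s-\gamma(\nabla g(X_s)-A\nabla g(X_k))$. With $\alpha$ replaced by zero, the right side would have conditional law $P_k(X_k,\cdot)$. By (F4),
\[
\E[v_{k+1}(X_{k+1})\mid\F_k]\le v_k(X_k)+\tfrac12\E\Big[\int_k^{k+1}|\alpha_s|^2ds\,\Big|\,\F_k\Big]\quad\text{on }\{\sigma\le k\}.
\]
Comparing both gradients with $\nabla g(Z_k)$ gives
\[
|\alpha_s|^2\le C(\kappa_s^2+\gamma^2)\frac{|\Delta_s|^2+|\Delta_k|^2}{\gamma}
+C\gamma\Big(|Z_s-Z_k|^2+\frac{B^2}p|\nabla g(Z_k)|^2\Big).
\]
By \eqref{track}, $\epsilon(s)\le9R^2h$ on $\cL$ for $\sigma\le s\le t_1$. The last term has unconditional mean at most $C\gamma B^2$. Sum over the at most $h$ steps.
\end{proof}

The next lemma replaces the Aleksandrov estimate. Its error term is proportional to $\PP(\cL)$, which will let us sum over arbitrarily many scales.

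\begin{lemma}\label{entropy}
Let $t\ge0$ and $n\ge1$ be integers, let $R\ge B$, and suppose $\kappa=0$ on $(t,t+n)$. Let $\cL\in\F_t$ satisfy $\cL\subset\{\sigma\le t\}$ and $\E[|X_t-Z_t|^2;\cL]\le11R^2n\gamma\,\PP(\cL)$. Then for all Borel sets $S_k$ and all $b\ge2$,
\[
\frac1n\sum_{k=t+1}^{t+n}\PP(\cL,\,X_k\in S_k)\le\frac{e^b}n\sum_{k=t+1}^{t+n}\Pi(S_k)+\frac{CR^2}b\,\PP(\cL).
\]
\end{lemma}
\begin{proof}
For $s\ge t$, let $\tilde X_s$ equal $X_s$ on $\cL$ and $Z_s$ otherwise, and let $\mu_s$ be its law. Then $W_2^2(\mu_t,\Pi)\le11R^2n\gamma\PP(\cL)$.

At an integer time $k\ge t$, use independent randomization to couple $\tilde X_k$ optimally to a sample from $\Pi$. Run \eqref{ref} from that sample with the same noise. It\^o's formula shows that on $[k,k+1-\theta]$ the quantity $W_2^2(\mu_s,\Pi)$ grows by at most $8B^2\gamma\PP(\cL)$. On $[k+1-\theta,k+1]$ the process $\tilde X$ itself solves \eqref{ref}. So by (F2), $W_2^2(\mu_s,\Pi)$ then falls by at least $2\theta\gamma\KL(\mu_{k+1}\|\Pi)$. Telescoping gives
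\[
\frac1n\sum_{k=t+1}^{t+n}\KL(\mu_k\|\Pi)\le CR^2\PP(\cL).
\]
With $f=d\mu_k/d\Pi$, we have $\KL(\mu_k\|\Pi)=\Pi(f\log f-f+1)\ge(b-1)\mu_k(f>e^b)$, since the integrand is nonnegative. Therefore
\[
\PP(\cL,X_k\in S_k)\le\mu_k(S_k)\le e^b\Pi(S_k)+\KL(\mu_k\|\Pi)/(b-1).\qedhere
\]
\end{proof}

\subsection{Growth of sublevel sets}
Let $N$ be the power of two with $1\le N\gamma<2$. For a set $S$ of pairs $(k,x)$ with sections $S_k$, put $\bar\Pi(S)=N^{-1}\sum_{k=1}^N\Pi(S_k)$.

\begin{prop}\label{growth}
There is $D\le CB^2$ with the following property. Let $u_0,\dots,u_N\ge0$ be bounded Borel functions with $u_k=P_ku_{k+1}$. Let $\mu$ be warm, and let $\ell>0$ satisfy $\ell\ge2\mu(u_0)$. Then
\[
\bar\Pi(u>e^D\ell)>\tfrac13\quad\Longrightarrow\quad\bar\Pi(\ell<u\le e^D\ell)\ge e^{-CB^2}.
\]
\end{prop}

The idea is to start companions in $\{u\le\ell\}$ and steer them toward $Z$ until they have left that set. Lemma~\ref{cost} keeps $u$ moderate where they arrive, and Lemma~\ref{entropy} shows that the arrival points are spread out. A parabolic distance to $\{u\le\ell\}$ keeps different scales apart.

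\begin{proof}
Let $R\ge B$, let $L\ge32$ be a power of two, and let $D\ge1$. These are chosen in Step 5, and until then constants do not depend on them. Put
\[
v_k=\log(1+u_k/\ell),\qquad G_k=\{u_k\le\ell\},\qquad d_k=\operatorname{dist}(\cdot,G_k),
\]
with $d_k=\infty$ if $G_k$ is empty. Then $v_k\ge0$, $v_k\le\log2$ on $G_k$, and $e^{v_k}=P_ke^{v_{k+1}}$. Starting points of companions are chosen measurably from fixed countable dense subsets of the $G_k$.

\medskip\noindent\emph{Step 1: a distance along the path.} Define
\[
\rho_k=\min_{0\le i\le k}\Big\{1+k-i+\frac{d_i(Z_i)^2}{R^2\gamma}\Big\}.
\]
Then $1\le\rho_{k+1}\le\rho_k+1$. Since $\mu(G_0)\ge1/2$, an optimal coupling shows that $\Pi(d_0\le2W_2(\mu,\Pi))\ge1/4$. As $\operatorname{Var}_\Pi d_0\le1/m$, it follows that $\Pi(d_0^2)\le CB^2$. Hence
\begin{equation}\label{start}
\PP(\rho_0>N)\le CB^2/R^2 .
\end{equation}

\noindent\emph{Step 2: the present position nearly determines $\rho_k$.} Given $Z_k=x$, the reversed path $(Z_{k-s})$ solves \eqref{ref} from $x$ with a Brownian motion $\hat w$. Regard $\rho_k$ as a function of $(x,\hat w)$, defined for every $x$. Let $\bar\rho_k(x)$ be its smallest median in $\hat w$.

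The number $\sqrt{\rho_k}$ is the minimum of the lengths of the plane vectors $(\sqrt{1+k-i},\,d_i(Z_i)/(R\sqrt\gamma))$. By (F3) it is Lipschitz in $x$ with constant $1/(R\sqrt\gamma)$. Medians inherit this bound, so
\begin{equation}\label{lip}
\big|\sqrt{\bar\rho_k(x)}-\sqrt{\bar\rho_k(y)}\big|\le\frac{|x-y|}{R\sqrt\gamma},\qquad\bar\rho_k=1\text{ on }G_k .
\end{equation}
If $i$ attains the minimum, a shift $h$ of $\hat w$ increases $\sqrt{\rho_k}$ by at most $\sqrt{2(k-i)}\|\dot h\|/R\le\sqrt{2\rho_k}\|\dot h\|/R$. Thus $\log\rho_k$ is $(2\sqrt2/R)$-Lipschitz in $\hat w$. By (F3) and Chebyshev's inequality,
\begin{equation}\label{label}
\PP\big(\bar\rho_k(Z_k)\notin[\rho_k/2,\,2\rho_k]\big)\le C/R^2 .
\end{equation}

\noindent\emph{Step 3: the smallest scale.} We claim that for $0\le t<N$,
\begin{equation}\label{small}
\PP\big(\rho_t<L,\ v_{t+1}(Z_{t+1})>D\big)\le C\gamma_0+CL^2R^2/D .
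\end{equation}
Let $\sigma$ be the first integer $i\in[(t-L)_+,t]$ with $d_i(Z_i)^2<R^2L\gamma$, and let $\cL$ be the event that it exists. Then $\{\rho_t<L\}\subset\cL$. Start a companion with zero gain from a point of $G_\sigma$ with $|X_\sigma-Z_\sigma|^2<R^2L\gamma$. Lemma~\ref{cost} and \eqref{track} give
\[
\E[v_t(X_t)+|X_t-Z_t|^2/\gamma;\,\cL]\le CL^2R^2 .
\]
Let $\zeta=N(Z_t-\gamma\nabla g(Z_t),2\gamma I)$. The formula for the relative entropy of two Gaussian laws gives
\[
\KL(\zeta\|P_t(X_t,\cdot))\le C\big(B^2+|X_t-Z_t|^2/\gamma+\gamma B^2|\nabla g(Z_t)|^2/p\big).
\]
So $\E[\zeta(v_{t+1});\cL]\le CL^2R^2$ by (F4). Also by (F4), the conditional law of $Z_{t+1}$ given $\F_t$ has expected entropy at most $C\gamma^2p\le C\gamma_0^2$ relative to $\zeta$. The inequalities of Markov and Pinsker now give \eqref{small}.

\medskip\noindent\emph{Step 4: companions at the larger scales.} Let $r$ range over the powers of two in $[L,N]$, and put $n=r/L$. Let $t$ range over the integers in $[0,N-2N/L]$, and put $t^-=(t-2r)_+$. Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[1,2]$ and is supported in $[1/2,4]$. Define
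\[
\mathcal P_{r,t}=\big\{\E[\chi(\rho_t/r)\mid\F_{t^-}]\ge\tfrac12\big\}.
\]
Given $\F_{t^-}$, the variable $\sqrt{\rho_t/r}$ is $(2/R)$-Lipschitz in the increments of $w$ on $[t^-,t]$. By (F3),
\[
\PP(r\le\rho_t<2r,\ \mathcal P_{r,t}^c)\le4\,\E\operatorname{Var}\big(\chi(\rho_t/r)\mid\F_{t^-}\big)\le CR^{-2}\,\PP(r/2\le\rho_t\le4r).
\]
A number lies in at most four of the intervals $[r/2,4r]$. Therefore
\begin{equation}\label{predict}
\sum_r\PP(r\le\rho_t<2r,\ \mathcal P_{r,t}^c)\le C/R^2,\qquad
\sum_r\PP(\mathcal P_{r,t})\le2\sum_r\E\chi(\rho_t/r)\le8 .
\end{equation}

For each pair $(r,t)$ we define a separate companion. Let $\sigma$ be the first integer $i\in[t^-,t]$ with $d_i(Z_i)^2<2R^2r\gamma$. It exists whenever $\rho_t<2r$. Let $\cL_{r,t}\in\F_\sigma$ be the event that $\sigma$ exists and $\mathcal P_{r,t}$ holds. On this event start $X=X^{r,t}$ from a point of $G_\sigma$ with $|X_\sigma-Z_\sigma|^2<2R^2r\gamma$. Use gain $L/n$ until time $t+n$, and gain zero afterwards. For $t+n\le k\le t+2n$, \eqref{track} gives
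\begin{equation}\label{near}
\epsilon(k)\le2R^2re^{-2L}+4B^2n/L+8B^2n\le11R^2n\quad\text{on }\cL_{r,t}.
\end{equation}
For the same $k$, Lemma~\ref{cost} with $h=3r$ and $K=3L^2$ gives
\begin{equation}\label{value}
\E[v_k(X_k);\cL_{r,t}]\le CL^4R^2\,\PP(\cL_{r,t})+CB^2r\gamma .
\end{equation}

\noindent\emph{Step 5: many companions arrive in their own shell.} Define the shells
\[
S_{r,k}=\{x:\ r/16\le\bar\rho_k(x)\le16r,\ v_k(x)\le D\},
\]
and write $\Av=\frac1N\sum_t\sum_r\frac1n\sum_{k=t+n+1}^{t+2n}$. We claim that, for suitable $R,L,D$ and $\gamma_0$,
\begin{equation}\label{success}
\Av\,\PP\big(\cL_{r,t},\ X^{r,t}_k\in S_{r,k}\big)\ge\tfrac14 .
\end{equation}
Let $\mathcal Q_{r,t}=\{\rho_0\le N,\ r\le\rho_t<2r\}$. If $\rho_0\le N$, then $\rho_t<2N$ for all $t<N$. So the hypothesis $\bar\Pi(u>e^D\ell)>1/3$, together with \eqref{start} and \eqref{small}, yields
\[
\Av\,\PP(\mathcal Q_{r,t})\ge\tfrac13-C\big(B^2/R^2+1/L+\gamma_0+L^2R^2/D\big).
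\]
On $\mathcal Q_{r,t}$ we have $\rho_k\le\rho_t+2n\le3r$. We remove five exceptional events from $\mathcal Q_{r,t}$ and bound the contribution of each to the average.

\begin{enumerate}
\item \emph{The event $\cL_{r,t}$ fails.} Then $\mathcal P_{r,t}$ fails. By \eqref{predict} this contributes at most $C/R^2$.

\item \emph{We have $\rho_k<r/2$.} Then $\rho$ completes a downcrossing of $[r/2,r]$ during $(t,t+2n]$. Let $J_r$ be the number of such downcrossings in $[0,N]$. These intervals have disjoint interiors, and $\rho$ rises by at most one per step. So on $\{\rho_0\le N\}$,
\[
\sum_r\frac r2J_r\le\sum_{i<N}(\rho_i-\rho_{i+1})_+\le\rho_0+N\le2N .
\]
Each downcrossing accounts for at most $2n=2r/L$ values of $t$. The contribution is at most $8/L$.

\item \emph{We have $\rho_k\in[r/2,3r]$ but $\bar\rho_k(Z_k)\notin[\rho_k/2,2\rho_k]$.} Each pair $(r,k)$ arises from at most $n$ values of $t$, and $\rho_k$ lies in at most three of the intervals $[r/2,3r]$. By \eqref{label} the contribution is at most $C/R^2$.

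\item \emph{The event $\cL_{r,t}$ holds and $|X_k-Z_k|^2>R^2r\gamma/16$.} By \eqref{near} and \eqref{predict} this contributes at most $C/L$.

\item \emph{The event $\cL_{r,t}$ holds and $v_k(X_k)>D$.} By \eqref{value}, \eqref{predict} and $\sum_rr\gamma\le4$, this contributes at most $CL^4R^2/D$.
\end{enumerate}

On the rest of $\mathcal Q_{r,t}$ we have $\bar\rho_k(Z_k)\in[r/4,6r]$, and \eqref{lip} gives $X_k\in S_{r,k}$. The left side of \eqref{success} is therefore at least
\[
\tfrac13-C\big(B^2/R^2+1/L+\gamma_0+L^4R^2/D\big).
\]
Take $\gamma_0$ small, take $L$ and $R/B$ to be large constants, and then take $D/B^2$ to be a large constant. This proves \eqref{success}.

\medskip\noindent\emph{Step 6: conclusion.} By \eqref{lip} and $r\ge32$, the shell $S_{r,k}$ is disjoint from $G_k$. So it lies in $\{\ell<u_k\le e^D\ell\}$. For fixed $k$, a point lies in at most nine shells. By \eqref{near}, Lemma~\ref{entropy} applies to each companion on $[t+n,t+2n]$. Summing, and using \eqref{predict} and \eqref{success}, we get
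\[
\tfrac14\le e^b\Av\,\Pi(S_{r,k})+CR^2/b\le9e^b\,\bar\Pi(\ell<u\le e^D\ell)+CR^2/b .
\]
Taking $b$ to be a large multiple of $B^2$ finishes the proof.
\end{proof}

\begin{prop}\label{mix}
There is $\delta\ge\exp(-e^{CB^2})$ such that, for all warm $\mu,\mu'$ and all $k\ge0$,
\[
\|\mu P_{0,N}-\mu'P_{0,N}\|_{TV}\le1-\delta,\qquad
\|\mu P_{0,k}-\mu'P_{0,k}\|_{TV}\le2e^{-\delta\gamma k}.
\]
\end{prop}
\begin{proof}
Let $u$ be as in Proposition~\ref{growth} and let $\eta>0$. Apply that proposition at the levels $\ell_j=2(\mu(u_0)+\eta)e^{jD}$, $j\ge0$. The sets $\{\ell_j<u\le\ell_{j+1}\}$ are disjoint, so its hypothesis fails for some $j\le e^{CB^2}$. This gives the weak Harnack inequality
\begin{equation}\label{harnack}
\bar\Pi\big(u>\Gamma(\mu(u_0)+\eta)\big)\le\tfrac13,\qquad\Gamma=\exp(e^{CB^2})\ge2 .
\end{equation}

For a Borel set $S$, apply \eqref{harnack} to $u_k=P_{k,N}1_S$ with $\mu$, and to $1-u_k$ with $\mu'$. Some pair $(k,x)$ lies outside both exceptional sets. Adding the two bounds there and letting $\eta\to0$ gives
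\[
1\le\Gamma\big(\mu(u_0)+1-\mu'(u_0)\big).
\]
This is the first claim, with $\delta_0=1/\Gamma$.

We may therefore write $\mu P_{0,N}=\delta_0\zeta+(1-\delta_0)\nu$ and $\mu'P_{0,N}=\delta_0\zeta+(1-\delta_0)\nu'$ for probability measures $\zeta,\nu,\nu'$. Here $\nu\le2\mu P_{0,N}$ and $\nu'\le2\mu'P_{0,N}$. By Lemma~\ref{energy} and \eqref{warm}, both $\nu$ and $\nu'$ become warm after a fixed number $N'\le C/\gamma$ of further steps. Repeating the argument bounds the distance at time $k$ by $(1-\delta_0)^{\lfloor k/(N+N')\rfloor}\le2e^{-c\delta_0\gamma k}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm1} and Theorem~\ref{thm3}(i)}
\begin{proof}[Proof of Theorem~\ref{thm1}]
Take $A_k=H_k=H$ and $B=\max(1,\beta\sqrt p)$. The transition density is bounded below on compact subsets of $\R^p\times\R^p$. Together with \eqref{drift}, this gives a unique stationary law, with $\pi_\gamma(g)<\infty$ \cite[Theorem 15.0.1]{MT}. By invariance and \eqref{warm}, $\pi_\gamma$ is warm.

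The point mass at $x$ has $\cE\le C(p+|x-x^*|^2)$. So $P^k(x,\cdot)$ is warm once $k\gamma\ge C\log(2+p+|x-x^*|^2)$. Apply Proposition~\ref{mix} from that time on.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}(i)]
By translation and parabolic scaling, assume $x=0$ and $|y|^2=e^2/2$. Take $g(z)=|z|^2/2$. The process $X_s=e^{-s}Y_{e^{2s}/2}$, $s\ge0$, solves
\[
dX_s=-X_s\,ds+\sqrt2\,a(e^{2s}/2,\,e^sX_s)^{1/2}\,d\tilde w_s
\]
for a Brownian motion $\tilde w$. For either starting point of $Y$,
\[
\E|X_0-\sqrt2\,w_{1/2}|^2\le e^2/2+B^2,\qquad\E|X_0|^2\le e^2/2+M_Hp .
\]
Since $\sqrt2\,w_{1/2}\sim\Pi$, both laws of $X_0$ are warm if $E_0$ is chosen large enough.

The Euler scheme for $X$ has the form \eqref{kernels} with $A_k=I$. Apply Proposition~\ref{mix} with $\gamma=2^{-j}$, so that $N\gamma=1$, and let $j\to\infty$. The scheme converges in law because the coefficients are locally Lipschitz with linear growth. Total variation is lower semicontinuous under weak convergence.

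Hence the two laws of $X_1$ are at distance at most $1-\delta$, and those of $X_s$ are at distance at most $2e^{-\delta s}$. The distance is nonincreasing in time, and $t=|x-y|^2e^{2(s-1)}$. The claim follows after halving $\delta$.
\end{proof}

\section{Construction of a Slowly Mixing Preconditioner}\label{lower}
In this appendix all constants are absolute. The coefficients will have two disjoint, nearly invariant regions, each woven through exponentially many spatial scales. For a symmetric matrix $a$, define the subadditive operator
\[
\cM_af=a:\nabla^2f+|\nabla f| .
\]

\begin{prop}\label{traps}
Let $p\ge2$, $0<\beta\le1/2$ and $\beta^2p\ge C\log p$. There are $T\ge\max(p,e^{c\beta^2p})$, smooth functions $u^1,u^2\ge0$, and a smooth symmetric field $a$ with $\|a-I\|_2\le\beta$, all $2\pi$-periodic in each coordinate, such that
\[
\max(u^1,u^2)\ge e^T\text{ everywhere},\qquad\min_xu^i(x)\le1,\qquad\cM_au^i\le1\text{ on }\{u^i\le e^T/2\}.
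\]
\end{prop}
\begin{proof}
Set
\[
q=\lfloor p/12\rfloor,\quad\lambda=\beta^2q/9600,\quad\Lambda=e^\lambda,\quad\Omega=p^2,\quad T=\lfloor\sqrt\Lambda\rfloor .
\]
If the constant in the hypothesis is large, then $p$ is large and $\Lambda\ge p^{10}$.

\medskip\noindent\emph{Step 1: oscillating averages.} On $\R^3$ let
\[
\phi(y)=\cos(y_1-y_2)+\cos(y_2-y_3)+\cos(y_3-y_1).
\]
Then $\Delta\phi=-2\phi$, $|\nabla\phi|^2\le12$ and $\|\nabla^2\phi\|_*\le6$, where $\|\cdot\|_*$ is the trace norm. Also $\phi=\frac12(|\sum_le^{\mathrm iy_l}|^2-3)\ge-3/2$. The off-diagonal entries of $\nabla^2\phi$ are the three cosines, so
\[
\|\nabla^2\phi(y)\|_F^2\ge3+\phi(2y)\ge1 .
\]

Choose four disjoint blocks of coordinates, indexed by $(i,o)\in\{1,2\}\times\{0,1\}$. Each block consists of $q$ disjoint triples. For $1\le j\le T$ let
\[
s^i_j(x)=\frac{20}{\beta q}\sum_{y}\phi(\Omega^jy),
\]
where $y$ runs over the triples of $x$ in block $(i,\,j\bmod2)$. Fix $i$, and abbreviate $s_j=s_j^i$ and $t_j=s_j^{3-i}$.

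Call $a$ \emph{admissible} if $\|a-I\|_2\le\beta$ and $a$ is the identity on the two blocks with first index $3-i$. Say that $a$ \emph{pushes level $j$} at $x$ if, on every triple $y$ of block $(i,\,j\bmod2)$, it equals
\[
I+\beta\,\frac{\nabla^2\phi}{\|\nabla^2\phi\|_F}(\Omega^jy).
\]
Consecutive levels use different blocks, so one admissible matrix can push both.

We have $\Delta s_j=-2\Omega^{2j}s_j$ and $\lambda|\nabla s_j|^2\le\Omega^{2j}/2$, and likewise for $t_j$. Moreover $|(a-I):\nabla^2s_j|\le120\,\Omega^{2j}$, while $(a-I):\nabla^2s_j\ge20\,\Omega^{2j}$ if $a$ pushes level $j$. Hence, for admissible $a$,
\begin{equation}\label{fast}
\frac{a:\nabla^2\Lambda^{t_j}}{\lambda\Omega^{2j}\Lambda^{t_j}}\le1-2t_j,\qquad
\frac{a:\nabla^2\Lambda^{-s_j}}{\lambda\Omega^{2j}\Lambda^{-s_j}}\le
\begin{cases}2s_j-19&\text{if $a$ pushes level $j$},\\ 2s_j+121&\text{always}.\end{cases}
\end{equation}

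\noindent\emph{Step 2: the two functions.} Let $\psi(z)=z^{70}/(z^{70}+\Lambda^{140})$. Put $F_0=\Lambda^2$, $U_0=1$ and, for $1\le j\le T$,
\[
F_j=1+\Lambda^{t_j-2}+\psi(F_{j-1})\Lambda^{7-s_j},\qquad U_j=U_{j-1}F_j .
\]
Then $U_j-U_{j-1}=Q_j+R_j$, where
\[
Q_j=U_{j-1}\Lambda^{t_j-2},\qquad R_j=U_{j-1}\psi(F_{j-1})\Lambda^{7-s_j}.
\]
We call $Q_j$ and $R_j$ the \emph{terms of level $j$}, and define
\[
u^i=\sum_{j=1}^T\Omega^{-2j}(Q_j+R_j).
\]

Restoring the index $i$, we claim that $\max(F_j^1,F_j^2)\ge\Lambda^2$ at every point. This holds for $j=0$. Suppose $F_{j-1}^i\ge\Lambda^2$, so that $\psi(F^i_{j-1})\ge1/2$. If $s_j^i\le4$, then $F_j^i\ge\Lambda^3/2\ge\Lambda^2$. If $s_j^i>4$, then $F_j^{3-i}\ge\Lambda^2$. This proves the claim. It follows that $U_T^1U_T^2\ge\Lambda^{2T}$, and so
\[
\max(u^1,u^2)\ge\Omega^{-2T}(\Lambda^T-1)\ge e^T .
\]

\noindent\emph{Step 3: only the finest factor of a term matters.} Put $[f]=\sup|\nabla f|+\sup\|\nabla^2f\|_*^{1/2}$. This quantity is subadditive, and $[\lambda s_j],[\lambda t_j]\le\sqrt p\,\Omega^j$.

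Both $\log F_j$ and $\log\psi(F_{j-1})$ are functions of $\lambda t_j$, $\lambda s_j$ and $\log F_{j-1}$, built from affine and log-sum-exp maps. Their first two derivatives in these variables are bounded by an absolute constant. The chain rule gives
\[
[\log F_j]\le C\big(\sqrt p\,\Omega^j+[\log F_{j-1}]\big).
\]
Since $\Omega$ is large, induction yields $[\log F_j]\le C\sqrt p\,\Omega^j$, uniformly in $j$. Consequently
\[
[\log U_{j-1}]+[\log\psi(F_{j-1})]\le C\sqrt p\,\Omega^{j-1}.
\]

A term of level $j$ thus has the form $\Theta=e^{f+h}$, with $f=\lambda t_j$ or $f=-\lambda s_j$, and $[h]\le C\sqrt p\,\Omega^{j-1}$. Expanding the derivatives,
\[
\frac{\cM_a\Theta}{\Theta}\le\frac{a:\nabla^2e^f}{e^f}+Cp\,\Omega^{2j-1}.
\]
In particular, $\Omega^{-2j}\cM_a\Theta\le Cp\,\Theta$ always. Call the term \emph{good} at $x$ if $\Omega^{-2j}\cM_a\Theta\le-\Theta/2$ there. Since $\lambda\ge1$ and $\Omega=p^2$, \eqref{fast} shows that:
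\begin{itemize}
\item $Q_j$ is good if $t_j\ge1$;
\item $R_j$ is good if $s_j\le-61$, and also if $a$ pushes level $j$ and $s_j\le8$.
\end{itemize}

\noindent\emph{Step 4: two pushes suffice.} Fix $x$. Let $j^*$ be the largest $j\in\{0,\dots,T\}$ with $F_j(x)\ge\Lambda$. Choose an admissible $a$ that pushes those of the levels $j^*$ and $j^*+1$ that lie in $[1,T]$.

If $j^*\ge1$, the terms of level below $j^*$ sum to at most $U_{j^*-1}\le U_T/\Lambda$. A term of level $j\ge j^*$ that is not good is at most $U_{j-1}/\Lambda\le U_T/\Lambda$, for the following reasons.
\begin{itemize}
\item If it is $Q_j$, then $t_j<1$.
\item If it is $R_j$ with $j\le j^*+1$, then $s_j>8$.
\item If it is $R_j$ with $j\ge j^*+2$, then $s_j>-61$, while $F_{j-1}<\Lambda$ gives $\psi(F_{j-1})\le\Lambda^{-70}$.
\end{itemize}
All the terms together sum to $U_T-1$. Therefore, at $x$,
\begin{equation}\label{super}
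\cM_au^i\le-\tfrac12(U_T-1)+Cp\,(2T+1)\,U_T/\Lambda\le\tfrac12-\tfrac14U_T .
\end{equation}
At a minimum of the periodic function $u^i$, the left side is nonnegative. So at that point $U_T\le2$, and $u^i\le U_T-1\le1$.

\medskip\noindent\emph{Step 5: one smooth field.} At each point of the torus, at most one index $i$ has $u^i<e^T$. Take the matrix from Step 4 for that index, or $I$ if there is none. By \eqref{super} and continuity, on some neighborhood this constant matrix satisfies $\cM_au^i\le1$ wherever $u^i\le e^T/2$, for both values of $i$. That condition and $\|a-I\|_2\le\beta$ are convex in $a$. A smooth partition of unity gives the required field.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
With the objects of Proposition~\ref{traps}, put $\omega=e^{T/4}$ and
\[
H(x)=a(\omega x),\qquad V_i(x)=e^{-T}u^i(\omega x)+\omega^{-2}|x|^2,\qquad K_i=\{V_i\le1/4\}.
\]
The sets $K_1$ and $K_2$ are compact and disjoint. Choose $z_i$ such that $\omega z_i\in[-\pi,\pi]^p$ minimizes $u^i$. Then $|z_i|\le1$ and $V_i(z_i)\le2e^{-T/2}$.

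On $K_i$ we have $|H(x)x|\le\omega$, so
\[
H:\nabla^2V_i-(Hx)\cdot\nabla V_i\le e^{-T}\omega^2(\cM_au^i)(\omega x)+2\omega^{-2}\operatorname{tr}H\le4p\,e^{-T/2}.
\]
The second and third derivatives of $V_i$ are bounded. By Taylor's formula, $(PV_i-V_i)/\gamma$ converges to the left side uniformly on $K_i$ as $\gamma\to0$. For small $\gamma$, then, $PV_i\le V_i+5p\gamma e^{-T/2}$ on $K_i$.

By optional stopping, the chain started at $z_i$ leaves $K_i$ within $k$ steps with probability at most $4(2+5pk\gamma)e^{-T/2}$. For $k\gamma\le e^{T/8}$ this is at most $e^{-T/8}$. Finally, $e^{T/8}\ge\exp(e^{c\beta^2p})$ after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}(ii)]
Apply Proposition~\ref{traps} with $\beta=1/2$ and $p=\lfloor4B^2\rfloor$, so that $\|a-I\|_F\le B$. Let $x$ and $y$ minimize $u^1$ and $u^2$, respectively, in $[-\pi,\pi]^p$. They are distinct, and $t=|x-y|^2\le4\pi^2p$.

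By It\^o's formula and optional stopping, the diffusion started at the minimizer of $u^i$ leaves $\{u^i<e^T/2\}$ by time $t$ with probability at most $2(1+t)e^{-T}$. These two sets are disjoint. Hence
\[
\|\mu_t^x-\mu_t^y\|_{TV}\ge1-4(1+t)e^{-T}\ge1-\exp(-e^{cB^2}).\qedhere
\]
\end{proof}

\end{document}
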